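# EXPONENTIAL LOWER BOUNDS ON THE RANK OF HOMOGENEOUS CONE FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a homogeneous cone is the parameter of its optimal self-concordant barrier, and it can be arbitrarily smaller than the order of any semidefinite representation of the cone. Lower bounds for semidefinite programming therefore leave open whether hard convex sets are projections of slices of homogeneous cones of small rank and very large dimension. This paper proves lower bounds on the rank that hold whatever the dimension of the cone. For large $n$, the correlation polytope in $n$ variables, or equivalently the cut polytope of $K_{n+1}$, requires rank greater than $2^{n/20}$. This is optimal up to the constant in the exponent. For small $\varepsilon$, every $\varepsilon$-approximation of the quartic moment body of the unit cube in at least 36 variables requires rank greater than $\varepsilon^{-1/7}$. Consequently, there are explicit polytopes of fixed dimension, and hence with barriers of bounded parameter, for which the required rank is a power of the number of vertices. The proofs combine a weighted center, the derivative of the Cholesky factorization, and an averaging argument.

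**Key words.** homogeneous cone programming, optimal barrier, weighted center, Cholesky decomposition, extended formulation, cut polytope

**AMS subject classifications.** 90C25, 90C22, 90C27, 90C51, 52B12

## 1. Introduction

This paper studies how small the barrier parameter of a homogeneous cone programming (HCP) formulation can be. A *homogeneous cone* is an open, pointed, convex cone on which its linear automorphisms act transitively. We consider descriptions of a convex set $C$ in the form

$$C=\pi(\operatorname{cl}(K)\cap\mathcal L),\tag{1.1}$$

where $K$ is a homogeneous cone, $\mathcal L$ is an affine subspace, and $\pi$ is an affine map. If $K$ has rank $r$, we call (1.1) a *homogeneous lift of rank $r$*. The least such $r$ is denoted by $\rho(C)$, with $\rho(C)=\infty$ if there is no lift. The dimension of $K$ and the data of $\mathcal L$ and $\pi$ are unrestricted.

Güler and Tunçel [13] showed that the rank of $K$ is the least parameter of a self-concordant barrier for $K$. A lift of rank $r$ thus gives interior-point methods that need $O(\sqrt r)$ iterations per digit of accuracy [18]. Chua [5] showed that every HCP problem is a semidefinite programming (SDP) problem. In [6] he identified the optimal barrier with a weighted Cholesky barrier of the SDP representation, whose weights sum to $r$. The order of that representation grows with the dimension of $K$, while the total weight does not. Second-order cones, for instance, have rank two in every dimension. We ask how far this advantage of HCP over SDP extends.

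Lower bounds for lifts go back to Yannakakis [25], whose factorization theorem was extended to general cones by Gouveia, Parrilo, and Thomas [10]. For the cut polytope, Fiorini et al. [9] proved an exponential bound on the size of linear lifts, and Lee, Raghavendra, and Steurer [16] proved the bound $2^{\Omega(n^{2/13})}$ on the order of semidefinite lifts. Exponential bounds for SDP have recently been obtained for the perfect matching polytope [19] and for constraint satisfaction problems [15]; see also [26]. Scheiderer [21] showed that quartic moment bodies in three or more variables have no exact semidefinite lift, and hence no exact homogeneous lift.

These quantitative results bound the number of inequalities or the matrix order, so they give no bound on $\rho(C)$. A bound on the algebraic degree of the boundary would lose an exponential, since that degree can reach $2^{r-1}$ in rank $r$ [17]. Chains of faces do bound the rank independently of the dimension of the cone (see [7, 20]), but comparing their lengths gives at most $\dim C+1$.

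We shall prove the following.

1. The correlation polytope satisfies $2^{n/20}<\rho(\mathrm{COR}(n))\le 2^n$ for large $n$. The lower bound persists for relaxations that violate each split inequality by at most $n^{-4}$ (Theorem 8).
2. For small $\varepsilon$, every convex set that approximates the quartic moment body of $[0,1]^d$, $d\ge36$, to within $\varepsilon$ in each coordinate has $\rho>\varepsilon^{-1/7}$ (Theorem 9). Thus no homogeneous cones approximate this body with rank polylogarithmic in $1/\varepsilon$, as orthants do for the disk [1].
3. There are explicit polytopes of fixed dimension for which $\rho$ is at least a fixed power of the number of vertices (Corollary 10). In contrast, their universal barriers [18] have bounded parameter.
4. The traveling salesman polytope on $n$ cities, and the stable set polytopes of certain $n$-vertex graphs, have $\rho\ge 2^{\Omega(n/(\log n\log\log n))}$ (Corollary 11).

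The proof starts from a factorization of a slack matrix over the cone. Moving a weighted center to the identity bounds the factors, in a Euclidean norm, in terms of the rank and the largest slack. Averaging the factors then yields primal and dual sequences that are nearly polynomial and that factor a fixed matrix with a band of zeros. Such a factorization is rigid: an infinitesimal automorphism applied to the primal sequence can only rescale the matrix. Homogeneity provides an infinitesimal automorphism that does not rescale it.

Several ingredients are known. The normalization is due to Briët, Dadush, and Pokutta [3] for SDP and to Brown, Pashkovich, and Tunçel [4] for homogeneous cones. Composing with an inner product to suppress high frequencies is familiar from communication complexity (compare [23]) and from the Radon transform. The vanishing of infinitesimal automorphisms on complementary pairs underlies the theory of Lyapunov-like transformations [11]. For semidefinite cones, our rigidity statement is similar in spirit to the theorem of Effros and Størmer [8] on ranges of positive projections.

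Section 2 collects the facts about homogeneous cones that we need. Section 3 proves the rigidity statement, and section 4 turns it into a general lower bound by averaging. The four results above are derived in section 5.

**Notation and conventions.** We write $\mathbb S^N_+$ and $\mathbb S^N_{++}$ for the cones of positive semidefinite and positive definite symmetric matrices of order $N$. The operator norm of a matrix is $\|\cdot\|$, and $L_X$ is the Cholesky factor of $X\in\mathbb S^N_{++}$. The dual cone $K^*$ is taken to be closed. For a sequence $(X_k)$, we put $\Delta X_k=X_{k+1}-X_k$. The falling factorial is

$$(k)_s=k(k-1)\cdots(k-s+1).$$

It is nonnegative on the integers when $s$ is even. Constants implicit in $O(\cdot)$ depend at most on $s$, which is 2 or 4 in the applications. We use freely that $\rho$ does not increase under affine maps or under intersection with an affine subspace.

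## 2. Factorizations over homogeneous cones

### 2.1. Matrix realization

We use Ishi's matrix form of Vinberg's structure theory [24]; see [14] and [12, section 3.2].

**Theorem 1** (Ishi). *Every homogeneous cone of rank $r$ is linearly isomorphic to a cone $K=\mathbb V\cap\mathbb S^N_{++}$ with the following description.*

1. *There are a partition $N=n_1+\dots+n_r$ and subspaces $\mathbb V_{ij}\subset\mathbb R^{n_i\times n_j}$, $i>j$, such that $AA^T$ is a multiple of the identity for every $A\in\mathbb V_{ij}$.*
2. *$\mathbb V=\{Z+Z^T:Z\in\mathbb T\}$, where $\mathbb T$ is the space of block lower triangular matrices whose diagonal blocks are multiples of the identity and whose $(i,j)$ block lies in $\mathbb V_{ij}$ for $i>j$.*
3. *The matrices in $\mathbb T$ with positive diagonal form a group $\mathbb T_{++}$, which acts transitively on $K$ by $X\mapsto LXL^T$.*

From now on, every homogeneous cone is given in this form. Then $\operatorname{cl}(K)=\mathbb V\cap\mathbb S^N_+$, and $L_X\in\mathbb T_{++}$ for $X\in K$. Since $K$ spans $\mathbb V$ and $\mathbb T_{++}$ is open in $\mathbb T$, part 3 extends by polynomiality to

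$$ZXZ^T\in\mathbb V\qquad\text{for all }Z\in\mathbb T,\ X\in\mathbb V.\tag{2.1}$$

Applying this to $I+Z$ shows that $ZX+XZ^T\in\mathbb V$ as well.

Write $X_{ij}$ for the blocks of $X\in\mathbb V$, with $X_{ii}=x_{ii}I$, and put

$$|X|^2=\sum_{i,j=1}^r\|X_{ij}\|^2 .$$

For $A\in\mathbb V_{ij}$ we have $\|A\|^2=\operatorname{tr}(AA^T)/n_i$. Hence $|\cdot|$ is a Euclidean norm. We use its inner product $\langle\cdot,\cdot\rangle$ to regard $K^*$ as a subset of $\mathbb V$, and we define

$$\|S\|_*=\max\{\langle X,S\rangle:X\in\mathbb V,\ \|X\|\le1\}.$$

Finally, $\underline X$ denotes the unique element of $\mathbb T$ with $\underline X+\underline X^T=X$. The map $X\mapsto\underline X$ is the derivative of the Cholesky factorization at $I$.

**Lemma 2.** *The following hold for all $X,S\in\mathbb V$.*

1. *$\|X\|\le|X|\le\sqrt{2r}\,\|X\|$ and $|S|\le\|S\|_*\le\sqrt{2r}\,|S|$.*
2. *If $X\in\operatorname{cl}(K)$, then $|X|\le\sum_i x_{ii}$. If $S\in K^*$, then $\|S\|_*=\langle I,S\rangle$.*
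3. *$\|\underline X\|\le2\log_2(2r)\,\|X\|$.*

*Proof.* The inequality $\|X\|\le|X|$ holds for any block matrix. For each $i$,

$$\Big(\sum_{j\le i}\|X_{ij}\|^2\Big)I=\sum_{j\le i}X_{ij}X_{ij}^T\preceq(X^2)_{ii}\preceq\|X\|^2I .$$

Summing over $i$ and using symmetry gives $|X|^2\le2r\|X\|^2$. The bounds for $S$ follow by duality.

If $X\succeq0$, then $\|X_{ij}\|^2\le x_{ii}x_{jj}$, which gives the first claim of part 2. The second holds because $I-X\in\operatorname{cl}(K)$ whenever $\|X\|\le1$.

Part 3 is the usual bound for triangular truncation. Number the block rows and columns from $0$ to $r-1$, and classify the pairs $i>j$ by the leading binary digit in which they differ. There are at most $\lceil\log_2r\rceil$ classes. The blocks in one class form submatrices of $X$ that occupy disjoint rows and disjoint columns, so together they have norm at most $\|X\|$. The diagonal of $\underline X$ has norm at most $\|X\|/2$. ∎

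### 2.2. Normalization at a weighted center

Give each index $j$ in the $i$th block the weight $w_j=1/n_i$. The corresponding weighted barrier of [6] is

$$F(X)=-\sum_{j=1}^Nw_j\ln (L_X)_{jj}^2 ,$$

where $(L_X)_{jj}$ is a scalar entry. Its weights sum to $r$. For $L\in\mathbb T_{++}$, $X\in K$, and $H\in\mathbb V$, we have

$$F(LXL^T)=F(X)+F(LL^T),\qquad DF(I)[H]=-\sum_{i=1}^r h_{ii}.\tag{2.2}$$

The next lemma is a version of the factorization theorem [10] and of the normalization in [3, 4]. Allowing an arbitrarily small error removes the need for a Slater condition.

**Lemma 3.** *Suppose that $C$ has a homogeneous lift of rank $r$. Let $\{z_a\}$ be finitely many points of $C$, and let $\{\ell_b\}$ be finitely many affine functions that are nonnegative on $C$, with $\ell_b(z_a)\le M$. For every $\epsilon>0$ there are a homogeneous cone $K$ of rank $r+1$ and elements $X_a\in\operatorname{cl}(K)$, $S_b\in K^*$ such that*

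$$|\langle X_a,S_b\rangle-\ell_b(z_a)|\le\epsilon,\qquad |X_a|\le r+1,\qquad\|S_b\|_*\le M+\epsilon .$$

*Proof.* Write $C=\pi(\operatorname{cl}(K_0)\cap\mathcal L)$. Let $K=K_0\times\mathbb R_{++}$, and let $\hat{\mathcal L}$ be the linear span of $\mathcal L\times\{1\}$. Choose $X_a=(x_a,1)\in\operatorname{cl}(K)\cap\hat{\mathcal L}$ with $\pi(x_a)=z_a$.

Let $\hat\ell_b$ be the linear functional with $\hat\ell_b(x,1)=\ell_b(\pi(x))$. It is nonnegative at the points of $\operatorname{cl}(K)\cap\hat{\mathcal L}$ with positive last coordinate, and these points are dense in that cone. Therefore

$$\hat\ell_b\in(\operatorname{cl}(K)\cap\hat{\mathcal L})^*=\operatorname{cl}(K^*+\hat{\mathcal L}^\perp).$$

This gives $S_b\in K^*$ satisfying the first inequality with $\epsilon/2$ in place of $\epsilon$. After adding a small multiple of $I$ to each $X_a$, we have $X_a\in K$, and the first inequality holds as stated.

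Let $E$ minimize $F$ over the convex hull of the $X_a$. Apply the automorphism $X\mapsto L_E^{-1}XL_E^{-T}$ to the $X_a$, and its inverse adjoint to the $S_b$. Inner products are unchanged, and by (2.2) the minimizer is now $I$. The optimality condition $DF(I)[X_a-I]\ge0$ says that the diagonal scalars of $X_a$ sum to at most $r+1$. Since $I$ is a convex combination of the $X_a$, we also have $\langle I,S_b\rangle\le M+\epsilon$. Lemma 2(2) completes the proof. ∎

## 3. Rigidity of polynomial factorizations

Fix an even integer $s\ge2$. The matrix with entries $(k-l)_s$, $0\le k,l\le2s$, is nonnegative, is polynomial of degree $s$ in each index, and vanishes on the band $0\le k-l<s$. The last two properties determine it up to a scalar.

**Lemma 4.** *Let $A=(A_{kl})_{0\le k,l\le2s}$ be a real matrix. Suppose that its differences of order $s+1$ in each index, and its entries with $0\le k-l<s$, are at most $\gamma$ in absolute value. Then there is a real $\mu$ such that $A_{kl}=\mu\,(k-l)_s+O(\gamma)$ for all $k,l$.*

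*Proof.* First let $\gamma=0$. Then $A_{kl}=P_0(k,l)$ for a polynomial $P_0$ of degree at most $s$ in each variable. Suppose that $P_0=(k-l)_j\,P_j$ for some $0\le j<s$, where $P_j$ has degree at most $s-j$ in each variable. The polynomial $P_j(l+j,l)$ has degree at most $2(s-j)$ and vanishes at $l=0,\dots,2s-j$. It is therefore zero, and $k-l-j$ divides $P_j$. The quotient has degree at most $s-j-1$ in each variable. After $s$ steps we obtain $P_0=\mu\,(k-l)_s$.

In general, the quantities bounded by $\gamma$ are the coordinates of the image of $A$ under a linear map that depends only on $s$. The distance from $A$ to the kernel of this map is thus $O(\gamma)$. ∎

We now show that a homogeneous cone cannot factor this matrix through sequences that are both nearly polynomial of degree $s$.

**Proposition 5.** *There is a constant $c_s>0$ with the following property. Let $K$ be a homogeneous cone of rank $r$, let $R\ge1$, and let $\eta>0$. Suppose that $X_0,\dots,X_{2s}\in\operatorname{cl}(K)$ and $S_0,\dots,S_{2s}\in K^*$ satisfy*

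$$|\langle X_k,S_l\rangle-(k-l)_s|\le\eta,\qquad\|X_k\|\le1,\qquad\|S_l\|_*\le R\qquad(0\le k,l\le2s)$$

*and*

$$\|\Delta^{s+1}X_k\|\le\eta/R,\qquad\|\Delta^{s+1}S_k\|_*\le\eta\qquad(0\le k<s).$$

*Then $\eta\ge c_s/\log^3(2r)$.*

*Proof.* We may assume $\eta\le1$. Put $\tau=\eta^{2/3}/R$ and $E=\sum_k(X_k+\tau I)$, so that $\tau I\preceq E\preceq(4s+2)I$. Define $Y_k\in\operatorname{cl}(K)$ and $U_l\in K^*$ by

$$Y_k=L_E^{-1}(X_k+\tau I)L_E^{-T},\qquad\langle Y,U_l\rangle=\langle L_EYL_E^T,S_l\rangle\quad(Y\in\mathbb V).$$

Then

$$\sum_kY_k=I,\qquad|\langle Y_k,U_l\rangle-(k-l)_s|\le\eta+\tau R\le2\eta^{2/3}.\tag{3.1}$$

In particular, $\|Y_k\|\le1$ and $\|U_l\|_*=\sum_k\langle Y_k,U_l\rangle=O(1)$. The bounds on $E$ give

$$\|\Delta^{s+1}Y_k\|\le\frac{\eta}{R\tau}=\eta^{1/3},\qquad\|\Delta^{s+1}U_k\|_*\le(4s+2)\eta .\tag{3.2}$$

Let $Z=\underline{Y_0}$ and $\kappa=2\log_2(2r)$. By Lemma 2(3), $\|Z\|\le\kappa$. Consider the matrix

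$$A_{kl}=\langle ZY_k+Y_kZ^T,U_l\rangle .$$

By (3.2), its differences of order $s+1$ in either index are $O(\kappa\eta^{1/3})$.

For every real $\lambda$, (2.1) shows that $(\lambda I+Z)Y_k(\lambda I+Z)^T\in\operatorname{cl}(K)$. Pairing with $U_l$ gives

$$\lambda^2\langle Y_k,U_l\rangle+\lambda A_{kl}+\langle ZY_kZ^T,U_l\rangle\ge0 .$$

Hence

$$A_{kl}^2\le4\langle Y_k,U_l\rangle\,\langle ZY_kZ^T,U_l\rangle\le4\kappa^2\|U_l\|_*\langle Y_k,U_l\rangle .$$

On the band $0\le k-l<s$, (3.1) now gives $A_{kl}=O(\kappa\eta^{1/3})$. By Lemma 4, there is a $\mu$ with

$$A_{kl}=\mu\,(k-l)_s+O(\kappa\eta^{1/3})\qquad\text{for all }k,l.$$

On the other hand, $\sum_kY_k=I$ and $Z+Z^T=Y_0$, so

$$\sum_kA_{kl}=\langle Y_0,U_l\rangle=(-l)_s+O(\eta^{2/3}).$$

Take $l=0$. Since $(0)_s=0$ and $\sum_k(k)_s>0$, we obtain $\mu=O(\kappa\eta^{1/3})$. Now take $l=1$. Since $(-1)_s=s!$, we obtain $s!=O(\kappa\eta^{1/3})$, which is the assertion. ∎

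## 4. A lower bound by averaging

The factors given by Lemma 3 need not have any regularity. This section produces the nearly polynomial sequences of Proposition 5 as averages of them.

### 4.1. A smoothing estimate

Let $G$ be $\mathbb Z$ with counting measure or $\mathbb R^j$ with Lebesgue measure. The measure is denoted by vol. Frequencies $\xi$ range over $[-\pi,\pi]$ or $\mathbb R^j$, respectively. For a finitely supported function $\gamma$ on $G$, put $\hat\gamma(\xi)=\sum_v\gamma(v)e^{i\xi\cdot v}$.

Let $\mathcal P$ and $\mathcal Q$ be probability spaces, and let $g:\mathcal P\times\mathcal Q\to G$ be bounded and measurable. Let $\sigma(\xi)\le1$ be the norm of the operator

$$L^2(\mathcal P)\to L^2(\mathcal Q),\qquad\varphi\mapsto\mathbb E_p\,e^{-i\xi\cdot g(p,\cdot)}\varphi(p).$$

Exchanging the roles of $\mathcal P$ and $\mathcal Q$ transposes this operator, so it leaves $\sigma$ unchanged.

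**Lemma 6.** *Let $\Phi$ be a bounded measurable map from $G\times\mathcal P$ to a Euclidean space, vanishing when its first argument is outside a bounded set. If $|\hat\gamma(\xi)|\,\sigma(\xi)\le\theta$ for all $\xi$, then*

$$\mathbb E_q\int_G\Big|\sum_v\gamma(v)\,\mathbb E_p\Phi(u+v-g(p,q),p)\Big|^2du\le\theta^2\,\mathbb E_p\int_G|\Phi(u,p)|^2du .$$

*Proof.* The Fourier transform in $u$ of the function inside the norm on the left is

$$\hat\gamma(\xi)\,\mathbb E_p\,e^{-i\xi\cdot g(p,q)}\,\tilde\Phi(\xi,p),\qquad\text{where }\tilde\Phi(\xi,p)=\int_G e^{-i\xi\cdot u}\Phi(u,p)\,du.$$

Apply the definition of $\sigma$ to each coordinate in an orthonormal basis. The mean square over $q$ of this transform is then at most $\theta^2\,\mathbb E_p|\tilde\Phi(\xi,p)|^2$. Integrate over $\xi$ and use Plancherel's theorem. ∎

### 4.2. The general bound

Let $f:G\to\mathbb R$, and let $\alpha_0,\dots,\alpha_{2s}$ and $\beta_0,\dots,\beta_{2s}$ be finitely supported probability distributions on $G$. Let $\Omega_0,\Omega\subset G$ be bounded sets of positive measure. We impose three conditions.

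- **(A1)** $f(v-v')=(k-l)_s$ whenever $v\in\operatorname{supp}\alpha_k$ and $v'\in\operatorname{supp}\beta_l$.
- **(A2)** $|\Delta^{s+1}\hat\alpha_k(\xi)|\,\sigma(\xi)\le\theta$ and $|\Delta^{s+1}\hat\beta_k(\xi)|\,\sigma(\xi)\le\theta$ for all $\xi$ and $0\le k<s$, with differences taken in $k$.
- **(A3)** $u+v-g(p,q)\in\Omega$ for all $u\in\Omega_0$, all $p,q$, and all $v$ in the support of some $\alpha_k$ or $\beta_k$.

For $a=(y,p,p')\in\Omega\times\mathcal P^2$ and $b=(y',q,q')\in\Omega\times\mathcal Q^2$, define

$$\Psi(a,b)=f\big(y+g(p,q)-y'-g(p',q')\big).\tag{4.1}$$

There are two copies of $g$ because the primal and dual factors will be averaged independently.

**Theorem 7.** *Assume (A1)–(A3), and let $0<\epsilon\le1\le M$. Suppose that there are points $z_a\in C$ and affine functions $\ell_b$, nonnegative on $C$, such that*

$$|\ell_b(z_a)-\Psi(a,b)|\le\epsilon\quad\text{and}\quad\ell_b(z_a)\le M\qquad\text{for all }a,b.$$

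*Suppose also that $a\mapsto z_a$ and $b\mapsto\ell_b$ are measurable and take finitely many values. If $C$ has a homogeneous lift of rank $r$, then*

$$\epsilon+r^{3/2}M\theta\sqrt{\frac{\operatorname{vol}\Omega}{\operatorname{vol}\Omega_0}}\ \ge\ \frac{c_s'}{\log^3(2r)},\tag{4.2}$$

*where $c_s'>0$ depends only on $s$.*

*Proof.* Apply Lemma 3 to the finitely many points and functions. Divide the primal factors by $r+1$, and multiply the dual factors by $r+1$. We obtain a cone $K$ of rank $r+1$ and measurable maps $X(a)\in\operatorname{cl}(K)$ and $S(b)\in K^*$ with

$$|\langle X(a),S(b)\rangle-\Psi(a,b)|\le2\epsilon,\qquad|X(a)|\le1,\qquad|S(b)|\le\|S(b)\|_*\le R,$$

where $R=2(r+1)M$. Extend both maps by zero for $y,y'\notin\Omega$. For $u\in G$, $q\in\mathcal Q$, and $p'\in\mathcal P$, put

$$X_k=\sum_v\alpha_k(v)\,\mathbb E_p\,X\big(u+v-g(p,q),\,p,\,p'\big),$$

$$S_l=\sum_{v'}\beta_l(v')\,\mathbb E_{q'}\,S\big(u+v'-g(p',q'),\,q,\,q'\big).$$

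Suppose that $u\in\Omega_0$. By (A3), only arguments with $y,y'\in\Omega$ occur. For every pair $(a,b)$ occurring in these averages, (4.1) and (A1) give $\Psi(a,b)=f(v-v')=(k-l)_s$. Therefore $X_k\in\operatorname{cl}(K)$, $S_l\in K^*$, and

$$|\langle X_k,S_l\rangle-(k-l)_s|\le2\epsilon,\qquad\|X_k\|\le1,\qquad\|S_l\|_*\le R .$$

For fixed $p'$, apply Lemma 6 to $X(\cdot,\cdot,p')$ with $\gamma=\Delta^{s+1}\alpha_k$. For fixed $q$, apply it to $S(\cdot,q,\cdot)$ with $\gamma=\Delta^{s+1}\beta_k$ and with $\mathcal P$ and $\mathcal Q$ exchanged. Averaging over the fixed variables and adding gives

$$\mathbb E_{q,p'}\int_G\sum_{k=0}^{s-1}\Big(|\Delta^{s+1}X_k|^2+R^{-2}|\Delta^{s+1}S_k|^2\Big)du\le2s\,\theta^2\operatorname{vol}\Omega .$$

Hence there is a choice of $q$, $p'$, and $u\in\Omega_0$ such that, for all $0\le k<s$,

$$|\Delta^{s+1}X_k|\le\theta_1,\qquad|\Delta^{s+1}S_k|\le R\theta_1,\qquad\text{where }\theta_1=\theta\sqrt{2s\operatorname{vol}\Omega/\operatorname{vol}\Omega_0}.$$

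By Lemma 2(1), the hypotheses of Proposition 5 hold with $\eta=2\epsilon+\sqrt{2(r+1)}\,R\theta_1$. Its conclusion, for rank $r+1$, implies (4.2). ∎

## 5. Applications to combinatorial and polynomial optimization

### 5.1. The correlation polytope

The correlation polytope is

$$\mathrm{COR}(n)=\operatorname{conv}\{xx^T:x\in\{0,1\}^n\}.$$

It is linearly isomorphic to the cut polytope of $K_{n+1}$ (see [9]). For $w\in\mathbb Z^n$ and $c\in\mathbb Z$, put

$$\ell_{w,c}(Y)=w^TYw-(2c+1)\,w^T\operatorname{diag}(Y)+c(c+1).$$

For $x\in\{0,1\}^n$ we have $\ell_{w,c}(xx^T)=(w^Tx-c)_2\ge0$. The resulting valid inequalities are the *split inequalities*, studied by Boros and Hammer [2]. The standard SDP relaxation, which has rank $n+1$, satisfies $\ell_{w,c}\ge-1/4$.

**Theorem 8.** *Let $n$ be sufficiently large. Let $C\supset\mathrm{COR}(n)$ be a convex set on which $\ell_{w,c}\ge-n^{-4}$ for all $w\in\mathbb Z^n$ and $c\in\mathbb Z$. Then $\rho(C)>2^{n/20}$. In particular,*

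$$2^{n/20}<\rho(\mathrm{COR}(n))\le2^n .$$

*Proof.* The upper bound holds because $\mathrm{COR}(n)$ is an image of the standard simplex in $\mathbb R^{2^n}$.

For the lower bound, let $m$ be the largest integer with $13m+\lceil\log_2(24m)\rceil\le n$. Thus $m=n/13-O(\log n)$. Put $W=2^m$, $t=6m$, and $\nu=\lceil\log_2(4tW)\rceil$, so that $\nu+2t\le n$. We use Theorem 7 with $s=2$, $G=\mathbb Z$, and

$$f(k)=(k)_2,\qquad\mathcal P=\{0,1\}^t,\qquad\mathcal Q=\{0,\dots,W-1\}^t,\qquad g(p,q)=q^Tp .$$

Both spaces carry the uniform distribution. Let $\alpha_k=\beta_k$ be the point mass at $k$, and let

$$\Omega=\{0,\dots,2^\nu-1\},\qquad\Omega_0=\{tW,\dots,2tW-1\}.$$

Then (A1) and (A3) hold, and $\operatorname{vol}\Omega\le8\operatorname{vol}\Omega_0$.

To verify (A2), put $\chi(\xi)=W^{-1}\sum_{q=0}^{W-1}e^{-i\xi q}$. Summing the geometric series gives $|\chi(\xi)|\le\pi/(W|\xi|)$. For a single coordinate,

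$$\mathbb E_q\Big|\frac{\varphi(0)+e^{-i\xi q}\varphi(1)}2\Big|^2\le\frac{1+|\chi(\xi)|}2\cdot\frac{|\varphi(0)|^2+|\varphi(1)|^2}2 .$$

The operator defining $\sigma$ is the $t$th tensor power of this one-coordinate operator. For $|\xi|\ge\pi m/W$ we therefore have

$$\sigma(\xi)^2\le2^{-6m}(1+1/m)^{6m}\le e^6W^{-6}.$$

For smaller $|\xi|$ we use $\sigma\le1$. Since $|\Delta^3\hat\alpha_k(\xi)|=|e^{i\xi}-1|^3\le|\xi|^3$, condition (A2) holds with $\theta=O(m^3W^{-3})$.

For $a=(y,p,p')$, let $x\in\{0,1\}^n$ list the $\nu$ binary digits of $y$, then $p$ and $p'$, and then zeros. Put $z_a=xx^T$. For $b=(y',q,q')$, put

$$w=(1,2,\dots,2^{\nu-1},\,q,\,-q',\,0),\qquad\ell_b=\ell_{w,y'}+n^{-4}.$$

Then $\ell_b\ge0$ on $C$, and $\ell_b(z_a)=\Psi(a,b)+n^{-4}$. We may take $\epsilon=n^{-4}$ and $M=O(m^2W^2)$. For any lift of rank $r$, (4.2) gives

$$n^{-4}+O\big(r^{3/2}m^52^{-m}\big)\ge\frac{c_2'}{\log^3(2r)} .$$

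Suppose that $r\le2^{n/20}$. The right side is at least a constant times $n^{-3}$. The second term on the left is exponentially small, because $3/40<1/13$. For large $n$ this is a contradiction. ∎

### 5.2. Approximations of a fixed convex body

For $x\in\mathbb R^d$, let $\operatorname{mom}(x)$ be the vector of all monomials in $x$ of degrees one to four. The *quartic moment body* is

$$\mathcal M_d=\operatorname{conv}\{\operatorname{mom}(x):x\in[0,1]^d\}.$$

Linear optimization over $\mathcal M_d$ is minimization of a quartic polynomial over the cube. We call a convex set $C$ an *$\varepsilon$-approximation* of $\mathcal M_d$ if each point of either set is within $\varepsilon$ of a point of the other in the maximum norm.

On real arguments, the falling factorial takes negative values. We compensate with a penalty of the same degree. By Lemma 12 (Appendix A), there is an absolute constant $B$ such that

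$$\varphi_\delta(u):=(u_1+\dots+u_{16}-8)_4+\frac B\delta\sum_{i=1}^{16}u_i^2(1-u_i)^2\ \ge\ -\delta\tag{5.1}$$

for all $u\in\mathbb R^{16}$ and $0<\delta\le1$.

**Theorem 9.** *There is an $\varepsilon_0>0$ such that, for $d\ge36$ and $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-approximation $C$ of $\mathcal M_d$ satisfies $\rho(C)>\varepsilon^{-1/7}$.*

*Proof.* By deleting coordinates, we may assume $d=36$. Put $\delta=\varepsilon^{1/60}$ and $h=(\varepsilon/\delta^2)^{1/4}\le1$. We use Theorem 7 with $s=4$, $G=\mathbb R^{16}$, and

$$f(u)=\varphi_\delta(u/h),\qquad\mathcal P=[0,1]^{10},\qquad\mathcal Q=[0,1]^{16\times10},\qquad g(p,q)=qp .$$

Again both spaces carry the uniform distribution.

Let $J$ be a uniformly random $k$-element subset of $\{1,\dots,8\}$, with incidence vector $\mathbf 1_J$. Let $\alpha_k$ be the distribution of $h(\mathbf 1_J,\mathbf 1)$, and let $\beta_k$ be that of $h(\mathbf 0,\mathbf 1_J)$. If $v\in\operatorname{supp}\alpha_k$ and $v'\in\operatorname{supp}\beta_l$, then $(v-v')/h$ is a 0-1 vector with coordinate sum $k+8-l$. The penalty in (5.1) vanishes there, so (A1) holds. Condition (A3) holds with $\Omega_0=[0,1]^{16}$ and $\Omega=[-10,2]^{16}$.

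We next verify (A2). For $\xi\ne0$ and $q$ uniform on $[0,1]^{16}$, the random variable $\xi\cdot q$ has density at most $1/\|\xi\|_\infty$. By Plancherel's theorem,

$$\mathbb E_q\Big|\int_0^1e^{-ip\,\xi\cdot q}\varphi(p)\,dp\Big|^2\le\frac{2\pi}{\|\xi\|_\infty}\int_0^1|\varphi(p)|^2dp .$$

Taking the tenth tensor power gives $\sigma(\xi)\le(2\pi/\|\xi\|_\infty)^5$.

Put $\zeta_j=e^{ih\xi_j}-1$. Up to a factor of modulus one that does not depend on $k$, the transform $\hat\alpha_k(\xi)$ equals

$$\mathbb E_J\prod_{j\in J}(1+\zeta_j)=\sum_{T\subset\{1,\dots,8\}}\frac{\binom k{|T|}}{\binom8{|T|}}\prod_{j\in T}\zeta_j .$$

The fifth difference in $k$ annihilates the terms with $|T|\le4$. Since $|\zeta_j|\le\min\{2,h\|\xi\|_\infty\}$, we obtain $|\Delta^5\hat\alpha_k(\xi)|=O(h^5\|\xi\|_\infty^5)$. The same argument applies to $\beta_k$. Thus (A2) holds with $\theta=O(h^5)$.

It remains to choose the points and affine functions. The set $\Omega\times\mathcal P^2$ is a box in $\mathbb R^{36}$, which we identify with $[0,1]^{36}$ by a fixed affine map. For each $b$, the function $a\mapsto\Psi(a,b)+\delta$ is a nonnegative polynomial of degree at most four, by (5.1). The absolute values of its coefficients sum to at most some $M_0=O(\delta^{-1}h^{-4})$, uniformly in $b$. Write this polynomial as $\lambda_b(\operatorname{mom}(a))$, with $\lambda_b$ affine.

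The function $\lambda_b$ is nonnegative on $\mathcal M_{36}$, so $\ell_b=\lambda_b+\varepsilon M_0$ is nonnegative on $C$. Choose $z_a\in C$ within $\varepsilon$ of $\operatorname{mom}(a)$. Then

$$|\ell_b(z_a)-\Psi(a,b)|\le\delta+2\varepsilon M_0=O(\delta).$$

Partition the domains of $a$ and $b$ into finitely many small Borel cells, and on each cell use the choice made at one representative. Since $\Psi$ is uniformly continuous, this adds at most $\delta$ to the error when the cells are small enough.

Theorem 7 now applies with $\epsilon=O(\delta)$ and $M=O(\delta^{-1}h^{-4})$. As $M\theta=O(h/\delta)=O(\varepsilon^{9/40})$, any lift of rank $r$ satisfies

$$O(\varepsilon^{1/60})+O\big(r^{3/2}\varepsilon^{9/40}\big)\ge\frac{c_4'}{\log^3(2r)} .$$

If $r\le\varepsilon^{-1/7}$, the left side is bounded by a positive power of $\varepsilon$, because $3/14<9/40$. The right side is at least a constant times $\log^{-3}(1/\varepsilon)$. For small $\varepsilon$ this is a contradiction. ∎

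### 5.3. Further polytopes

For $N\ge2$, let

$$Q_{d,N}=\operatorname{conv}\{\operatorname{mom}(x):x\in\{0,\dots,N-1\}^d\}.$$

This polytope has $N^d$ vertices, and its dimension is less than $\binom{d+4}4$.

**Corollary 10.** *There is an absolute constant $c>0$ such that, for all $d\ge36$ and $N\ge2$,*

$$c\,N^{\lfloor d/36\rfloor/7}\le\rho(Q_{d,N})\le N^d .$$

*Proof.* The upper bound again comes from a simplex. For the lower bound, put $j=\lfloor d/36\rfloor$ and $N'=N^j$. Read 36 disjoint groups of $j$ coordinates as the base-$N$ digits of 36 integers. This gives a linear map of $Q_{d,N}$ onto $Q_{36,N'}$.

Dividing these integers by $N'$ maps $Q_{36,N'}$ linearly onto a subset of $\mathcal M_{36}$. That subset is a $(4/N')$-approximation, because moving each variable by at most $1/N'$ within the cube changes each monomial by at most $4/N'$. Theorem 9 gives the bound for large $N'$. Decreasing $c$ covers the remaining values. ∎

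**Corollary 11.** *There is a constant $c>0$ such that, for all large $n$, the traveling salesman polytope on $n$ cities satisfies $\rho\ge2^{cn/(\log n\log\log n)}$. The same bound holds for the stable set polytope of some graph on $n$ vertices.*

*Proof.* Given 36 integers of $m$ bits, the binary expansions of all their monomials of degree at most four can be computed by a Boolean circuit with $O(m\log m\log\log m)$ gates [22]. Introduce one variable for each input and each gate. The correct computations are then the satisfying assignments of a 3-CNF formula with $\nu=O(m\log m\log\log m)$ clauses. Let $P$ be their convex hull. It maps linearly onto $Q_{36,2^m}$, so $\rho(P)=\Omega(2^{m/7})$ by Corollary 10.

We use the standard reduction from 3-SAT to Hamiltonian cycles, as given in the proof of [9, Lemma 11]. It produces a graph with $O(\nu)$ vertices whose Hamiltonian cycles are mapped onto the satisfying assignments by a coordinate projection. Thus $P$ is an image of a face of the traveling salesman polytope on $O(\nu)$ cities. Further cities can be added by replacing one city with a forced path.

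For stable sets, create one vertex for each clause and each assignment of its variables that satisfies it. Join two vertices when their assignments conflict. This graph has at most $7\nu$ vertices, and the vertices belonging to one clause form a clique. The stable sets of size $\nu$ therefore span a face of its stable set polytope. They correspond to the satisfying assignments, so this face maps linearly onto $P$. Isolated vertices can be added as needed.

In both cases, take $m$ to be a sufficiently small constant multiple of $n/(\log n\log\log n)$. ∎

## 6. Conclusion

The results above bound the barrier parameter of a formulation. They do not bound the number of iterations that a particular algorithm takes on a particular objective. Several questions remain open here.

1. The exponents $1/20$ and $1/7$ have not been optimized. In particular, we do not know whether the best exponent in Theorem 9 grows with $d$.
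2. The polytopes $Q_{36,N}$ have fixed but large dimension. What is the least dimension in which $\rho$ is unbounded on polytopes?
3. Our argument does not cover the perfect matching polytope or constant-factor relaxations of constraint satisfaction problems. Do the bounds of [15, 19] hold at full exponential strength when the matrix order is replaced by the rank of a homogeneous cone?
4. The tolerance in Theorem 8 is limited by the factor $\log r$ in Lemma 2(3). Does the theorem hold, with a suitable exponent, for every fixed tolerance below $1/4$?

## Appendix A. A technical result

**Lemma 12.** *There is an absolute constant $B$ for which (5.1) holds for all $u\in\mathbb R^{16}$ and $0<\delta\le1$.*

*Proof.* Round each coordinate of $u$ to a nearest element of $\{0,1\}$. Call the result $\bar u$, and put $t=\|u-\bar u\|_\infty$. The polynomial $(u_1+\dots+u_{16}-8)_4$ is nonnegative at $\bar u$. Taylor expansion at the finitely many possible points $\bar u$ gives an absolute constant $B_0\ge1$ with

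$$(u_1+\dots+u_{16}-8)_4\ge-B_0(t+t^4).$$

For a coordinate with $|u_i-\bar u_i|=t$, we have

$$u_i^2(1-u_i)^2\ge t^2\max\{t^2,1/4\}\ge(t^2+t^4)/5 .$$

With $B=5B_0^2$, it follows that

$$\varphi_\delta(u)\ge\Big(\frac{B_0^2t^2}\delta-B_0t\Big)+\Big(\frac{B_0^2}\delta-B_0\Big)t^4\ge-\frac\delta4 .\qquad∎$$
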